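\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QEDbox}{\hfill\rule{1.3ex}{1.3ex}}

\begin{document}
\title{A Short Proof of the Unique Separability of the Parallel Gaussian MAC-Z-BC Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cadambe and Jafar showed that, among connected single-hop Gaussian networks with single-antenna nodes and independent unicast messages, in which each node sends or receives some message, only the MAC-Z-BC network attains its sum-capacity by separate coding on the carriers for all channel gains (zero gains included). This note gives a shorter, self-contained proof of their theorem and of the accompanying sum-capacity formula. The converse is one application of Fano's inequality followed by the computation of two variances. Every other network is shown to be inseparable by switching on, over two carriers, at most four consecutive links.
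\end{abstract}

\section{Introduction}
A wireless channel that varies over time or frequency is commonly modeled as a collection of parallel Gaussian channels, called carriers. The model is easiest to analyze when it is \emph{separable}, that is, when nothing is lost by dividing the power among the carriers and coding on each by itself. Point-to-point, multiple access (MAC) and broadcast (BC) channels with independent messages have this property. Interference channels in general do not \cite{CJinsep,Sankar}.

The boundary between the two behaviors was located by Cadambe and Jafar \cite{CJ}, in the model recalled in Section~\ref{sec:model}. \emph{A connected single-hop network is separable in sum-capacity exactly when it is a MAC-Z-BC network: every link carries a message, and at most one transmitter and at most one receiver have more than one link.}

Their proof, the only one we know, has several parts. The converse combines two rate bounds with an extremal inequality for a difference of entropies \cite[Lemma~2]{CJnoisy}. A case analysis of graphs then reduces inseparability to four networks. One of these, the $Z$-interference network, is referred to \cite{Sankar}. The other three, $X$, $\Sigma$ and reversed $\Sigma$, are treated with the help of further cited capacity bounds, and the $X$ network is given its own three-carrier alignment scheme.

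We prove the same theorem with less. Two observations account for the saving.
\begin{itemize}
\item A single side signal lets one receiver decode all the messages. If the signal is matched to the powers that the code uses, the crudest entropy bound is already tight. The extremal inequality is then unnecessary, and the same bound limits separate coding in all the counterexamples.
\item The $X$, $\Sigma$ and reversed $\Sigma$ networks are all walks along four distinct links. A two-carrier channel on such a walk can use the first node only on one carrier and the last node only on the other, so it does not matter whether the walk closes. The $X$ construction and the case analysis needed to tell the three networks apart both disappear. A shortened walk handles the $Z$-interference network.
\end{itemize}
The only outside facts used are Fano's inequality, the maximum entropy property of the Gaussian distribution, and the Gaussian MAC coding theorem.

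\section{System Model: Single-hop Networks with Parallel Carriers}
\label{sec:model}
We work in the model of \cite{CJ}.

\begin{definition}{\bf Network.}
A network is a connected bipartite graph on transmitters $1,\ldots,S$ and receivers $1,\ldots,D$, with link set $\mathcal E$, together with a subset $\mathcal M\subseteq\mathcal E$ that touches every node. Each link $(j,i)\in\mathcal M$ carries a message $W_{j,i}$ from Transmitter $i$ to Receiver $j$.
\end{definition}

A \emph{channel} of the network consists of a number $F$ of carriers, power limits $P_1,\ldots,P_S$, and complex gains $H_{j,i}(f)$. The gains are arbitrary, possibly zero, on $\mathcal E$ and are zero elsewhere. On carrier $f$ at time $t$, Receiver $j$ observes
\[
Y_j(f,t)=\sum_{i=1}^S H_{j,i}(f)X_i(f,t)+Z_j(f,t),
\]
where the noise samples are independent $\mathcal{CN}(0,1)$ variables. The messages are independent and uniform. In a code of length $T$, the input $X_i$ is a function of the messages of Transmitter $i$ and satisfies $\frac1T\sum_{f,t}E|X_i(f,t)|^2\le P_i$. The sum-capacity $C$ is the supremum of the sum-rates at which the probability of any decoding error can be driven to zero as $T\to\infty$. Logarithms are to base two.

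\subsubsection*{Remark (dead links)}
If a link has zero gain on every carrier, a message on it is independent of its receiver's output. In a code with error probability below $1/2$, such a message can therefore take only one value.

\subsection{Separability}
An \emph{allocation} is a family of nonnegative vectors $p^{[f]}=(p_1^{[f]},\ldots,p_S^{[f]})$ with $\sum_f p_i^{[f]}\le P_i$ for all $i$. Let $C_f(p)$ be the sum-capacity of carrier $f$ alone under power limits $p$, and put
\[
C_{\rm sep}=\sup_{\text{allocations}}\ \sum_{f=1}^F C_f(p^{[f]}).
\]
Running single-carrier codes side by side shows that $C_{\rm sep}\le C$.

\begin{definition}{\bf Separability.}
A channel is separable if $C=C_{\rm sep}$. A network is separable if each of its channels is.
\end{definition}

\section{Main Result: Only the MAC-Z-BC Network is Separable}
\subsection{Background and Sources of the Ideas}
Both theorems below, and the scheme that achieves the sum-capacity, are due to \cite{CJ}. Our contribution is the shorter route to them. Its tools have the following origins.
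\begin{itemize}
\item Giving a receiver just enough side information to decode everything is the method of \cite{Kramer}; see also \cite{CJinsep}. Enhancing a receiver to the strongest gain on each carrier comes from \cite{CJ}. Subtracting a linear estimate before bounding an entropy is a standard device.
\item When the four-link walk is open, our two schemes are essentially the $\Sigma$ and reversed $\Sigma$ schemes of \cite{CJ}. The three-link scheme occurs over the binary field as the Type~B pairing of \cite{Vahid}. Coding across on/off states of the $X$ channel is studied in \cite{Sun,Li}, the latter including pairs of $Z$-shaped states. We claim no novelty for the individual schemes.
\end{itemize}

\subsection{Unique Separability and Sum-Capacity}
\begin{definition}
A network is \emph{MAC-Z-BC} if $\mathcal M=\mathcal E$, at most one transmitter has degree above one, and at most one receiver has degree above one.
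\end{definition}

\subsubsection*{Remark}
Deleting links preserves these conditions, so sub-networks need no separate mention. We label a MAC-Z-BC network so that all nodes other than Transmitter $S$ and Receiver $1$ have degree one. Every link then touches one of these two nodes, since any other link would be a connected component by itself.

\begin{theorem}\label{thm:main}
A network is separable if and only if it is MAC-Z-BC. Every other network has an inseparable channel with two carriers and all gains in $\{0,1\}$.
\end{theorem}

For any channel, write $g_f=H_{1,S}(f)$, $m_f=\max_j|H_{j,S}(f)|$, and
\[
\Phi_f(p)=\log\Big(1+\sum_{i=1}^S|H_{1,i}(f)|^2p_i\Big)
+\log\frac{1+m_f^2\,p_S}{1+|g_f|^2p_S}.
\]
Since $m_f\ge|g_f|$, this is nondecreasing in each $p_i$. Let $\Phi^*$ be the maximum of $\sum_f\Phi_f(p^{[f]})$ over all allocations.

\begin{theorem}\label{thm:cap}
Every channel of a MAC-Z-BC network, labeled as above, has $C=C_{\rm sep}=\Phi^*$. In particular, $C=\Phi_1(P_1,\ldots,P_S)$ when $F=1$.
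\end{theorem}

Both theorems rest on one upper bound, proved in Appendix~\ref{app:converse}.

\begin{lemma}\label{lem:converse}
In any network, a channel whose nonzero gains all lie on links touching Receiver $1$ or Transmitter $S$ has $C\le\Phi^*$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:cap}:}
We use the Gaussian MAC coding theorem \cite{CT}: independent random Gaussian codebooks achieve every sum-rate below $\log(1+Q/N)$, where $Q$ is the total received power and $N$ is the noise variance. On average over the codebooks, a codeword that is not decoded acts as additional Gaussian noise.

Fix a carrier $f$ and powers $p$, and choose $j$ with $|H_{j,S}(f)|=m_f$. Transmitter $S$ sends only to Receiver $j$ (and is silent if $m_f=0$). The other transmitters send to Receiver $1$, which treats $X_S$ as noise and obtains the sum-rate
\[
\log\Big(1+\frac{\sum_{i<S}|H_{1,i}(f)|^2p_i}{1+|g_f|^2p_S}\Big).
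\]
Receiver $j$ sees $X_S$ without interference, after subtracting the decoded codewords if $j=1$, and obtains $\log(1+m_f^2p_S)$. The two rates add up to $\Phi_f(p)$. With Lemma~\ref{lem:converse}, this gives $\Phi^*\le C_{\rm sep}\le C\le\Phi^*$. \QEDbox

Theorem~\ref{thm:cap} contains the ``if'' part of Theorem~\ref{thm:main}. The rest of Theorem~\ref{thm:main} starts from the following fact, proved in Appendix~\ref{app:walk}.

\begin{property}\label{prop:walk}
A network that is not MAC-Z-BC contains one of the following.
\begin{itemize}
\item[(i)] A path $v_0v_1v_2v_3$, with $v_2$ a transmitter, whose outer links carry messages and whose middle link does not.
\item[(ii)] A walk $v_0v_1v_2v_3v_4$ whose links all carry messages and whose nodes are distinct, except that $v_0=v_4$ is allowed.
\end{itemize}
\end{property}

Take two carriers and give every transmitter the power limit $P$. Set the gain to one on the links of the following paths, and to zero everywhere else in the network:
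\[
\begin{array}{lll}
\text{carrier 1:}& v_0v_1v_2v_3 &\text{in both cases},\\
\text{carrier 2:}& v_1v_2 &\text{in case (i)},\\
& v_1v_2v_3v_4 &\text{in case (ii)}.
\end{array}
\]
Let $n=1$ in case (i) and $n=2$ in case (ii), so that $n$ of the carriers are three-link paths. We compare the two ways of coding.

\subsubsection{Separate coding}
Consider a carrier that is a three-link path, and relabel the nodes so that its middle link joins Transmitter $S$ to Receiver $1$. Lemma~\ref{lem:converse} applies to this carrier alone, with $m_f=g_f=1$ and two transmitters heard at Receiver $1$. Its sum-capacity is thus at most $\log(1+2P)$. In case (i), carrier 2 has sum-capacity zero, because every message is on a dead link. Hence
\begin{equation}\label{eq:sep}
C_{\rm sep}\le n\log(1+2P).
\end{equation}

\subsubsection{Joint coding}
We send $n+1$ messages: one on $v_0v_1$, one on $v_2v_3$ and, in case (ii), one on $v_3v_4$. Each is encoded with a point-to-point code of power $P/5$. Call the respective code symbols $a$, $b$ and $c$. The table lists the signals on the two carriers. Round brackets show what a node transmits, and square brackets show what it receives, apart from noise. All other transmitters are silent.
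\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|c}
 & (i) & (ii), $v_2$ transmits & (ii), $v_2$ receives\\ \hline
$v_0$ & $(a,0)$   & $(a,0)$   & $[a,0]$\\
$v_1$ & $[a+b,b]$ & $[a+b,b]$ & $(a,a)$\\
$v_2$ & $(b,b)$   & $(b,b)$   & $[a+b+c,\,a+c]$\\
$v_3$ & $[b,0]$   & $[b,b+c]$ & $(b+c,c)$\\
$v_4$ &           & $(0,c)$   & $[0,c]$
\end{tabular}
\end{center}
The link $v_0v_1$ is on only in carrier 1, and $v_3v_4$ only in carrier 2. So if $v_0=v_4$, that node transmits or receives the pair $a,c$, and no other entry changes.

Each transmitter uses only its own symbols. The power limit holds because the costliest entry satisfies $|b+c|^2+|c|^2\le2|b|^2+3|c|^2$. Each desired symbol is either one of its receiver's two outputs or their difference, so it arrives free of interference in Gaussian noise of variance at most $2$. Therefore
\begin{equation}\label{eq:joint}
C\ge(n+1)\log(1+P/10).
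\end{equation}
For large $P$ (for instance $P=10^4$), the bound \eqref{eq:joint} exceeds \eqref{eq:sep}. The channel is inseparable, and Theorem~\ref{thm:main} follows. \QEDbox

\section{Conclusion}
The classification of \cite{CJ} comes down to one upper bound and one short walk. The bound is tight on the MAC-Z-BC network, and it limits a three-link path to one degree of freedom. Every other network contains a walk on which two carriers, coded jointly, gain an extra degree of freedom. As in \cite{CJ}, the results concern sum-capacity with single-antenna nodes, and not the full capacity region.

\appendices
\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
Fix a code of length $T$, sum-rate $R$ and error probability $\epsilon<1/2$, and let $W$ be the list of all messages. By the remark on dead links, each $X_i$ with $i<S$ is determined by the messages for Receiver $1$. The numbers
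\[
p_i^{[f]}=\frac1T\sum_{t=1}^T\Var X_i(f,t)
\]
form an allocation.

We define a side signal $G$ on each carrier and at each time, dropping the indices $f$ and $t$. Let $Z'$ be fresh $\mathcal{CN}(0,1)$ noise, and put
\begin{gather*}
k=\sqrt{m^2-|g|^2},\qquad \alpha=\frac{k\,\bar g\,p_S}{1+|g|^2p_S},\\
V=gX_S+Z_1,\qquad V'=kX_S+Z',\qquad G=V'-\alpha V.
\end{gather*}

Given $G$, Receiver $1$ can decode all of $W$. It first decodes its own messages and subtracts the signals of Transmitters $1,\ldots,S-1$ from $Y_1$, which leaves $V$. It then forms $V'=G+\alpha V$ and
\[
(\bar gV+kV')/m=mX_S+\mathcal{CN}(0,1).
\]
For $j\ge2$ we have $Y_j=H_{j,S}X_S+Z_j$. Multiplying the last display by $H_{j,S}/m$ and adding independent Gaussian noise of variance $1-|H_{j,S}|^2/m^2$ therefore gives a signal with the same joint law with $W$ as $Y_j$. (On a carrier with $m=0$, use noise alone.) Receiver $1$ runs the decoder of Receiver $j$ on this signal. By the union bound, the whole procedure fails with probability at most $D\epsilon$.

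Given $W$, the pair $(Y_1,G)$ is a translate of $(Z_1,Z'-\alpha Z_1)$. The latter is the image of $(Z_1,Z')$ under a linear map of determinant one, so its differential entropy is $2\log\pi e$ per sample. Fano's inequality over the whole block now gives
\begin{align*}
(1-D\epsilon)TR-1&\le I(W;Y_1,G)\\
&=h(Y_1,G)-2FT\log\pi e\\
&\le\sum_{f,t}\big(\log\Var Y_1+\log\Var G\big).
\end{align*}
The last step uses subadditivity of $h$ and the bound $h(U)\le\log(\pi e\Var U)$ for a complex random variable $U$.

The transmitters are independent, so on each carrier the time average of $\Var Y_1$ is $1+\sum_i|H_{1,i}|^2p_i$. Since $k-\alpha g=k/(1+|g|^2p_S)$, the time average of $\Var G$ is
\begin{align*}
1+|\alpha|^2+|k-\alpha g|^2p_S
&=1+\frac{k^2p_S}{1+|g|^2p_S}\\
&=\frac{1+m^2p_S}{1+|g|^2p_S}.
\end{align*}
These are the arguments of the two logarithms in $\Phi_f$. By concavity of the logarithm,
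\[
(1-D\epsilon)R-\frac1T\le\sum_f\Phi_f(p^{[f]})\le\Phi^*.
\]
Letting $T\to\infty$ and $\epsilon\to0$ gives $C\le\Phi^*$. \QEDbox

\section{Proof of Property~\ref{prop:walk}}\label{app:walk}
Suppose some link carries no message. Call its receiver $v_1$ and its transmitter $v_2$. Every node has a message, so $v_1$ has one from some $v_0\ne v_2$, and $v_2$ has one for some $v_3\ne v_1$. This is (i).

Otherwise $\mathcal M=\mathcal E$, and two distinct nodes on the same side of the graph have degree at least two. Let $v_1,v_2,v_3$ be the first three nodes of a path from one of them to the other. The node $v_3$ is either the far end or an interior node of this path, so it has degree at least two, as does $v_1$. Choose neighbors $v_0$ of $v_1$ and $v_4$ of $v_3$, both different from $v_2$. Since the graph is bipartite, the only possible coincidence is $v_0=v_4$. This is (ii). \QEDbox

\end{document}
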